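\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Ra}{\mathrm{Ra}}
\newcommand{\bu}{\mathbf u}
\newcommand{\ba}{\mathbf a}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\La}{\langle\Lambda\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

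\title{Exact Local Linearization of Poloidal Rayleigh--B\'enard Convection\\ by Nonlinear Fredholm Backstepping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Rayleigh--B\'enard layer owes its instability to buoyancy, and its rolls and chaos to the advection of momentum and heat. Fredholm backstepping removes the buoyancy loop from the linearized layer by feedback at the upper plate. Advection is harder to remove: it acts in the interior, it contains a derivative, and horizontal rays never meet the actuated plate. We show that feedback at that plate can remove it exactly, and we determine when. The construction covers two-dimensional convection between no-slip plates and stress-free insulating side walls at every Prandtl number, and two- or three-dimensional convection at infinite Prandtl number, periodic or with such side walls. At every Rayleigh number it gives a full-state feedback and an analytic transformation, defined near the conductive state in $H^2$, that maps the nonlinear closed loop onto uncoupled linear heat equations with prescribed damping. No nonresonance condition is needed. In the other configurations, namely finite Prandtl number in the periodic two-dimensional layer or in three dimensions, the state can carry horizontal circulation. There we prove that no actuation of either plate admits a $C^2$ linearization in $H^2$ with a self-adjoint target.
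\end{abstract}

\section{Introduction}

\subsection{Problem}

Backstepping gives more than stability. It gives a change of state in which the closed loop is a system chosen in advance. Krstic and Lavretsky \cite{KL26} obtained such a change of state for the Rayleigh--B\'enard (RB) layer. With the temperature and the two velocity components of the upper plate as inputs, they map the linearized layer, at each actuated wavenumber, onto a Stokes equation and a heat equation that no longer interact. Their design begins by discarding advection, which is what saturates the rolls and produces the attractor of Lorenz \cite{Lor63}. We ask whether the same inputs can remove advection too. The controlled nonlinear fluid would then be linear in other coordinates, as Burgers' equation is under the Cole--Hopf substitution.

For a controllable ODE this is achieved locally by placing stable poles at nonresonant positions and applying Poincar\'e's theorem. For a fluid the argument breaks down twice. The linearizing series divides by differences between an eigenvalue and a sum of eigenvalues, and infinitely many of these may be small or zero. In addition, each order of the series costs a derivative.

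The input can absorb the small divisors. Whether it can return the derivative depends on the geometry. The terms of the series solve Helmholtz equations, whose solutions travel along straight rays, and a derivative is regained along the rays that reach the actuated wall. In a layer the horizontal rays never do, so the geometric control condition \cite{BLR92} fails even when both plates are actuated. We show that linearization survives this failure when the state carries no circulation along those rays, and that circulation rules it out.

\subsection{Literature}

Local boundary stabilization of the nonlinear Boussinesq system is known \cite{RRR19,LPT22}. The feedback there is designed for the linearization, and advection is estimated as a small error. Fredholm backstepping has been applied to nonlinear parabolic equations in the same way, by Coron and L\"u \cite{CL15} and by Boulard and Hayat \cite{BH25}: the transformation is linear and the nonlinearity remains in the target. The designs for the channel \cite{VK07,K26a} and for the RB layer \cite{KL26} are proved for linearized plants.

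Nonlinear backstepping by Volterra series is due to Vazquez and Krstic \cite{VK08}, and was recently developed for hyperbolic equations in \cite{K26b}. These are the closest results in aim. They concern scalar equations in one space dimension with spatially causal nonlinearities. In finite dimension, Kazantzis and Kravaris \cite{KK00} formulate the problem as we do, as a conjugacy between a closed loop and a prescribed linear system.

Without control, Poincar\'e's method extends to evolution equations under conditions on the divisors \cite{Nik86}. Foias and Saut \cite{FS87} constructed a normal form of the Navier--Stokes equations. It keeps the resonant terms, and it is posed in spaces with a much weaker topology than that of the state; see the survey \cite{FHS18}. We know of no earlier exact linearization of a Navier--Stokes system by feedback at one wall of a layer.

Several tools below are borrowed. The variable that turns the Stokes equation into a Dirichlet heat equation is Ukai's \cite{Ukai87}, and the use of a dynamic normal velocity to make low wavenumbers causal is from \cite{VK07}. Our right inverse adapts H\"ahner's periodic Faddeev operator \cite{Hah96}. Its gain of a derivative is a form of local smoothing \cite{KPV93}, measured in norms of Chemin--Lerner type \cite{CL95}. Removing a drift by an exponential factor is standard for derivative Schr\"odinger equations \cite{HO92}. That a drift which is not a gradient can be an obstruction on a torus is known for Schr\"odinger equations \cite{Chi02}, and has a counterpart for inertial manifolds \cite{KZ18}.

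\subsection{Contributions}

\begin{itemize}
\item\emph{Feedback at one plate makes nonlinear convection exactly linear near rest.} For the two-dimensional box at any Prandtl number, and for the two- or three-dimensional layer or box at infinite Prandtl number, we conjugate the nonlinear closed loop to uncoupled heat equations (Theorem~\ref{thm:main}). The Rayleigh number and the damping are arbitrary. The conjugacy is analytic and covers every small $H^2$ state that satisfies the closed-loop boundary conditions.
\item\emph{Horizontal circulation is the obstruction.} In each remaining configuration there is no $C^2$ linearization in $H^2$ with a self-adjoint target, whatever is done at the two plates (Theorem~\ref{thm:no}). The two theorems settle all eight combinations of dimension, lateral condition, and finite or infinite Prandtl number.
\end{itemize}

The construction rests on two technical results.

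\begin{itemize}
\item\emph{The derivative in the advection is recovered without geometric control.} The plate returns the vertical derivative, uniformly in the frequency. The horizontal one is removed by a gauge factor. No slip makes this factor equal to one at the lower plate, so it is compatible with the right inverse that defines the feedback.
\item\emph{The linear transformation is invertible at the poles requested.} The design in \cite{KL26} excludes certain shifts and may displace finitely many poles. For our target, with a dynamic normal velocity, an entire-function argument gives invertibility for all shifts and all ratios of the diffusivities, including those at which eigenvalues coincide.
\end{itemize}

\section{Rayleigh--B\'enard layer and its wall inputs}\label{sec:model}

Let $n\in\{1,2\}$ be the number of horizontal directions, $\mathbb T\coloneqq\prod_{i\le n}\mathbb R/L_i\mathbb Z$, and $\Omega\coloneqq\mathbb T\times(0,1)$. Let $\Ra>0$ and $\Pra\in(0,\infty]$. The velocity $\bu=(u,v)$, with $u\in\mathbb R^n$ horizontal, and the deviation $\theta$ of the temperature from $1-y$ satisfy
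\begin{subequations}\label{eq:RB}
\begin{gather}
\Pra^{-1}(\bu_t+\bu\cdot\nabla\bu)+\nabla p=\Delta\bu+\Ra\,\theta\,\mathbf e_y,\qquad\nabla\cdot\bu=0,\label{eq:mom}\\
\theta_t+\bu\cdot\nabla\theta=\Delta\theta+v,\label{eq:heat}
\end{gather}
\end{subequations}
with $p$ periodic in $x$ and
\begin{equation}\label{eq:bc}
(u,v,\theta)=0\ \text{ at }y=0,\qquad(u,v,\theta)=(U_c,V_c,T_c)\ \text{ at }y=1 .
\end{equation}
In the \emph{layer}, all periodic fields are admitted. In the \emph{box}, the fields are invariant under each reflection $x_i\mapsto-x_i$, with $u_i$ odd and the other components even. This describes a cell with impermeable, stress-free, insulating side walls at $x_i=0$ and $x_i=L_i/2$. It is the lateral symmetry of the modes kept in \cite{Lor63}.

\begin{definition}[Poloidal configurations]\label{def:conf}
The poloidal configurations are
\begin{itemize}
\item[(F)] $\Pra<\infty$, $n=1$, box;
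\item[(I)] $\Pra=\infty$, $n\in\{1,2\}$, layer or box.
\end{itemize}
\end{definition}

In (F) the horizontal velocity is odd in $x$, hence the $x$-derivative of a periodic function. In (I) the velocity is not a state, and the part of it driven by buoyancy has a horizontal component that is a horizontal gradient.

We write $f=\sum_\alpha f_\alpha(y)e^{\ii\alpha\cdot x}$, $\Lambda\coloneqq(-\Delta_x)^{1/2}$ and $\La\coloneqq1+\Lambda$. The $L^2$ norm is $\|\cdot\|$, the trace at $y=1$ is $\tr$, and $\partial_x^{-1}$ is the primitive with zero mean.

In case (F) let $\psi\coloneqq\int_0^yu$, so that $\bu=(\psi_y,-\psi_x)$, and put
\begin{equation}\label{eq:z}
z\coloneqq(\partial_y+\Lambda)\psi,\qquad\psi=J_+z,\qquad(J_+f)_\alpha(y)\coloneqq\int_0^ye^{-|\alpha|(y-s)}f_\alpha(s)\,\dd s .
\end{equation}
Since $\La J_+$ is bounded and $\partial_yJ_+=I-\Lambda J_+$, the $H^s$ norms of $z$ and $\bu$ are equivalent for $s=0,2$. No slip at $y=0$ becomes $z=0$. The vorticity is $\Delta\psi=(\partial_y-\Lambda)z$. The horizontal component of \eqref{eq:mom} has zero mean by symmetry, so \eqref{eq:mom} is equivalent to its curl,
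\begin{equation}\label{eq:vort}
(\partial_t+\bu\cdot\nabla-\Pra\,\Delta)(\partial_y-\Lambda)z=-\Pra\Ra\,\theta_x .
\end{equation}

\begin{definition}[State space and solutions]\label{def:state}
In case (F), $Z\coloneqq(z,\theta)$ and $D=\diag(d_1,d_2)\coloneqq\diag(\Pra,1)$. In case (I), $Z\coloneqq\theta$ and $D=d_1\coloneqq1$, and $\bu$ is the solution of the Stokes problem \eqref{eq:mom}, \eqref{eq:bc}. Let
\[
\cX\coloneqq\{Z\in H^2(\Omega):Z|_{y=0}=0\},\qquad\cD\coloneqq\{w\in\cX:\tr w=0\},\qquad\|w\|_\cD\coloneqq\|\Delta w\| ,
\]
and let $B_\delta$ be the open ball of radius $\delta$ in $\cD$. In the box, all state spaces, $L^2$ included, are restricted by the symmetry ($z$ odd, $\theta$ even). A solution is continuous in time with values in $\cX$ and continuously differentiable with values in $L^2$.
\end{definition}

\section{Controller and main result}\label{sec:main}

\subsection{Controller and linearization theorem}

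The controller consists of two nonlinear functionals of the state, $K$ and $K_V$, constructed in Table~\ref{tab:design}. In case (F), with $K=(K^z,K^\theta)$,
\begin{subequations}\label{eq:fb}
\begin{equation}\label{eq:fbF}
T_c=K^\theta(Z),\qquad U_c=K^z(Z)+\Lambda\partial_x^{-1}V_c,\qquad\partial_tV_c=K_V(Z).
\end{equation}
The integrator adds no state, because $V_c=-\tr\partial_xJ_+z$ is determined by $z\in L^2$. In case (I),
\begin{equation}\label{eq:fbI}
T_c=K(Z),\qquad(U_c,V_c)=K_V(Z).
\end{equation}
\end{subequations}
In both cases the laws that involve $K$ say that $\tr Z=K(Z)$. The target is one heat equation for each component,
\begin{equation}\label{eq:target}
w_t=Aw\coloneqq D\Delta w-Qw,\qquad w|_{y=0}=w|_{y=1}=0,\qquad Q=\diag(q_r).
\end{equation}

\begin{theorem}[The upper plate makes poloidal convection exactly linear near rest]\label{thm:main}
Fix a poloidal configuration, $\Ra>0$, the periods, and any shifts $q_r\ge0$. Let $q\coloneqq\min_rq_r$. There are $\delta,C>0$, an open neighborhood $\cO$ of $0$ in $\cX$, and real-analytic maps
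\[
\Phi:B_\delta\to\cO,\qquad T:\cO\to B_\delta,\qquad K:\cO\to H^{3/2}(\mathbb T),\qquad K_V:\cO\to H^{-1/2}(\mathbb T),
\]
all vanishing at $0$, with the following properties.
\begin{itemize}
\item[(i)] $\Phi$ is a bijection of $B_\delta$ onto the set $\cS\coloneqq\{Z\in\cO:\tr Z=K(Z)\}$ of compatible states, with inverse $T|_\cS$. It is bi-Lipschitz in $L^2$ and in $H^2$, and $\Phi'(0)$ extends to an isomorphism of $L^2$.
\item[(ii)] For every $Z(0)\in\cS$ the nonlinear closed loop \eqref{eq:RB}, \eqref{eq:bc}, \eqref{eq:fb} has a unique solution with values in $\cO$. It exists for all $t\ge0$, and
\begin{equation}\label{eq:conj}
T(Z(t))=e^{tA}\,T(Z(0)).
\end{equation}
In particular, $\|Z(t)\|_{H^s}\le Ce^{-qt}\|Z(0)\|_{H^s}$ for $s=0,2$.
\item[(iii)] The feedback $K$ is an integral feedback with a correction of second order:
\[
K(Z)=\sum_\alpha e^{\ii\alpha\cdot x}\int_0^1k_\alpha(y)Z_\alpha(y)\,\dd y+O(\|Z\|_{H^2}^2),\qquad\sup_\alpha\|k_\alpha\|<\infty .
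\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:phys}. The convergence of the series for $\Phi$, on which it rests, is Theorem~\ref{thm:series}. As in \cite{KL26}, the equivalence is between the closed loop and the target, and the target has no new input. Unlike in \cite{KL26}, every wavenumber is actuated, because advection couples them all.

\begin{table}[t]
\caption{Transformation and gains.}\label{tab:design}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}rp{0.88\textwidth}@{}}
\toprule
0 & \emph{Weight and band.} Take $\rho_0$ from Proposition~\ref{prop:G} and $\alpha_*$ from Proposition~\ref{prop:lin}. They fix the extended plant $\cF$ and the right inverse $\cG$.\\
1 & \emph{Linear term.} Compute the profiles $E_{\alpha rj}$ of Definition~\ref{def:Z1}, and $Z_1[w]$ by \eqref{eq:Z1}.\\
2 & \emph{Higher terms.} Compute $Z_k[w]$ by the recursion \eqref{eq:rec}. Put $\hat\Phi(w)\coloneqq\sum_kZ_k[w]|_{t=0}$, $\Phi\coloneqq\hat\Phi|_\Omega$ and $R\coloneqq\Phi'(0)$.\\
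3 & \emph{Transformation.} $K_1\coloneqq(\tr R)R^{-1}$, extended to $L^2$. With $\Pi$ the $H^2$-orthogonal projection of $\cX$ onto $\ker(\tr-K_1)$, put $T\coloneqq(\Pi\Phi)^{-1}\Pi$.\\
4 & \emph{Gains.} $K(Z)\coloneqq K_1Z+(\tr-K_1)\Phi(TZ)$. In case (F), $K_V(Z)\coloneqq-\tr\partial_xJ_+\cF^z(\hat\Phi(TZ))$. In case (I), $K_V(Z)\coloneqq\tr\ba[\hat\Phi(TZ)]$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Why the flow must be poloidal}

The restriction to Definition~\ref{def:conf} comes from the plant. To show this, we use a notion of linearization that fixes neither the target nor the form of the feedback.

\begin{definition}[Exact linearization]\label{def:lin}
Let $A$ be any self-adjoint operator, bounded above, on a real Hilbert space $H$. An exact linearization with target $A$ is a $C^2$ map $\Phi$, from a neighborhood of $0$ in $\operatorname{dom}A$ with the graph norm, to the fields $(\bu,\theta)\in H^2(\Omega)$ of the configuration with $\nabla\cdot\bu=0$, such that $\Phi(0)=0$ and:
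\begin{itemize}
\item[(a)] for each $w$, $\Phi(e^{tA}w)$ satisfies \eqref{eq:RB} for small $t\ge0$, with arbitrary values at both plates;
\item[(b)] $\Phi'(0)$ extends to a bounded operator from $H$ to $L^2$. Followed by the Leray projection of the velocity, it is onto the $L^2$ pairs $(\bu,\theta)$ of the configuration with $\bu$ solenoidal and tangent to the plates. If $\Pra=\infty$, only the temperature component is required to be onto.
\end{itemize}
\end{definition}

Condition (b) says that the linearization describes all states and not a submanifold of them. The map of Theorem~\ref{thm:main}, written in the variables $(\bu,\theta)$, is an exact linearization.

\begin{theorem}[Horizontal circulation forbids exact linearization]\label{thm:no}
Let $\Pra<\infty$. The layer with $n=1$, the layer with $n=2$ and the box with $n=2$ have no exact linearization in the sense of Definition~\ref{def:lin}, for any $\Ra$ and any periods. Hence a configuration has one if and only if it is poloidal.
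\end{theorem}

Theorem~\ref{thm:no} is proved in Section~\ref{sec:no}. A flow with nonzero average along a closed horizontal line acts resonantly on short temperature waves directed along that line. The forcing is proportional to their wavenumber, and the plates cannot offset it.

\section{Nonlinear Fredholm design}\label{sec:design}

\subsection{How to read this section}

The aim is a map $\hat\Phi$ that takes every small solution of the target to a solution of the plant. No condition is imposed at $y=1$. The values found there are the inputs, and Section~\ref{sec:phys} writes them as a feedback. It is convenient to work on the taller layer $\hat\Omega\coloneqq\mathbb T\times(0,2)$.

\paragraph*{An ODE analogy} For $\dot x=A_0x+N(x,x)+Bc$, seek $x$ as a power series in the modes of the target. A monomial that decays like $e^{-\zeta t}$ gives the equation
\[
(-\zeta-A_0)x_\zeta=N_\zeta+Bc_\zeta ,
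\]
where $N_\zeta$ is known from lower orders. If $(A_0,B)$ is controllable, this can be solved for every $\zeta$, resonant or not. A right inverse that is bounded uniformly in $\zeta$ then makes the series converge.

For the fluid, infinitely many monomials must be summed in a Hilbert norm. We estimate their sums for imaginary $t$, where the target flow is unitary. Section~\ref{sec:ext} writes the plant as coupled heat equations. Section~\ref{sec:G} constructs a right inverse that gains one derivative in $y$. Section~\ref{sec:lin} gives the linear term, and Section~\ref{sec:nl} removes the derivative in $x$ and sums the series. The longer supporting proofs are in the Appendix.

\subsection{Extended plant and its nonlinearity}\label{sec:ext}

Fix a smooth $\chi(y)$ equal to $1$ on $[0,3/2]$ and to $0$ near $y=2$. A threshold $\alpha_*$, chosen later, separates the \emph{low band} $|\alpha|\le\alpha_*$ from the \emph{high band} $|\alpha|>\alpha_*$. On $\hat\Omega$ define $J_+$ by \eqref{eq:z}, and
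\begin{equation}\label{eq:Jm}
(J_-f)_\alpha(y)\coloneqq\int_{y_\alpha}^ye^{|\alpha|(y-s)}f_\alpha(s)\,\dd s,\qquad y_\alpha\coloneqq\begin{cases}0,&\text{low band},\\2,&\text{high band}.\end{cases}
\end{equation}
Then $(\partial_y\pm\Lambda)J_\pm=I$, and $J_-(\partial_y-\Lambda)f=f$ if $f$ vanishes at $y=0$ and $y=2$. The convolution kernels of $\La J_\pm$ are bounded in $L^1(-2,2)$ uniformly in $\alpha$. Consequently $J_\pm$ map $H^s(\hat\Omega)$ to $H^{s+1}(\hat\Omega)$ for every integer $s\ge0$.

\begin{definition}[Extended plant]\label{def:ext}
Let $\phi\coloneqq\partial_x^{-1}J_+z$ in case (F) and $\phi\coloneqq\Ra\,J_+^2J_-^2\theta$ in case (I). Put
\begin{equation}\label{eq:a}
g[Z]\coloneqq\tfrac12(\chi\phi)_y,\qquad\ba[Z]\coloneqq(2\nabla_xg,\ a^v),\qquad a^v\coloneqq\Lambda^2\chi\phi .
\end{equation}
The extended plant is $Z_t=\cF(Z)\coloneqq D\Delta Z+\cK Z+\cN(Z,Z)$, with $Z=0$ at $y=0$, where
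\begin{align*}
\text{(F)}\quad&\cK Z\coloneqq-(\Pra\Ra\,J_-\theta_x,\ J_+z_x),&&\cN(Z,W)\coloneqq-\big(J_-\big(\ba[Z]\cdot\nabla(\partial_y-\Lambda)W^z\big),\ \ba[Z]\cdot\nabla W^\theta\big),\\
\text{(I)}\quad&\cK Z\coloneqq\Lambda^2\phi,&&\cN(Z,W)\coloneqq-\ba[Z]\cdot\nabla W .
\end{align*}
We write $L\coloneqq\partial_t-D\Delta$ and $\cL\coloneqq L-\cK$.
\end{definition}

The field $\ba$ is solenoidal. Both $\ba$ and $g$ vanish at $y=0$ and near $y=2$. In case (F) the definition of $\phi$ needs $z$ to have zero mean in $x$. The symmetry of the box serves to guarantee this at every order. Forcing terms are measured in the norm
\[
\|f\|_\cB^2\coloneqq\sum_\alpha\|f_\alpha\|_{L^1(0,2)}^2\le C\|f\|^2 .
\]

\begin{proposition}[Extended plant restricts to the RB layer, and only advection loses a derivative]\label{prop:ext}
Let $Z,W\in H^2(\hat\Omega)$ vanish at $y=0$, with first components of zero mean in case (F).
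\begin{itemize}
\item[(i)] A solution of the extended plant, symmetric in the box, restricts on $\Omega$ to a solution of \eqref{eq:RB} with $\bu=\ba[Z]$, and it satisfies \eqref{eq:bc} at $y=0$.
\item[(ii)] $\|\La^{n-1}\ba[Z]\|_{H^s}+\|\La^ng[Z]\|_{H^s}\le C\|Z\|_{H^s}$ for $s=0,2$.
\item[(iii)] The nonlinearity satisfies
\begin{subequations}
\begin{gather}
\|\cN(W,Z)\|_\cB+\|\cN(Z,W)+\ba[Z]\cdot\nabla W\|_\cB\le C\|Z\|_{H^2}\|W\|,\label{eq:N1}\\
\|\cN(Z,W)\|+\|\cN(Z_{x_i},W_{x_i})\|_\cB\le C\|Z\|_{H^2}\|W\|_{H^2}.\label{eq:N2}
\end{gather}
\end{subequations}
\end{itemize}
\end{proposition}

\subsection{Right inverse and the vertical derivative}\label{sec:G}

Let $\cP$ be the space of finite sums
\begin{equation}\label{eq:P}
f=\sum e^{-\zeta t+\ii\alpha\cdot x}f_{\zeta\alpha}(y),\qquad\zeta\in\mathbb R,
\end{equation}
with \emph{profiles} $f_{\zeta\alpha}\in L^2(0,2)$. Let $\cP_2$ consist of those whose profiles lie in $H^2(0,2)$ and vanish at $y=0$. \emph{A supremum without a subscript is taken over $t\in\ii\mathbb R$.}

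Profiles are extended by zero to $(-\pi,\pi)$ and expanded in the antiperiodic basis $e^{\ii\eta y}$, $\eta\in\mathbb Z+\frac12$. The norm of $H^\sigma_y$ is the $L^2$ norm in $(x,y)$ with the Fourier weight $|\eta|^\sigma$. For $l\ge0$, $P_l$ is the projection onto $2^{l-1}\le|\eta|<2^l$. Define
\[
[f]_\sigma^2\coloneqq\sum_{l\ge0}4^{l\sigma}\sup\|P_lf(t)\|^2,\qquad[f]\coloneqq[f]_0,\qquad|f|_*\coloneqq\sup\big(\|f\|_{H^2(\hat\Omega)}+\|f_t\|\big).
\]
Directly from these definitions,
\begin{equation}\label{eq:emb}
\sup\|f\|\le[f],\qquad[f]_\sigma\le C\sup\|f\|_{H_y^{\sigma+1/4}},\qquad\|f\|_{H_y^{-3/4}}\le C\|f\|_\cB .
\end{equation}

\begin{lemma}[Operators bounded on two neighboring Sobolev spaces preserve the dyadic norm]\label{lem:mult}
If the operators $M(t)$ have norm at most $c$ on both $H_y^{1/4}$ and $H_y^{-1/4}$, then $[Mf]\le Cc[f]$, with $C$ absolute. This applies to reflection in $y$, to convolution in $y$ with kernels bounded in $L^1$ uniformly in $\alpha$, and to multiplication by $1_{(0,2)}b(t,x,y)$. In the last case
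\[
c\le C\sup\Big(\|b\|_{L^\infty}+\int_0^2\|b_y\|_{L^\infty_x}\,\dd y\Big).
\]
\end{lemma}

\begin{proof}
We have $\|P_lM(t)P_{l'}\|\le Cc\,2^{-|l-l'|/4}$, and Young's inequality for sequences gives the first claim. Reflection and convolution are immediate. Indicators of intervals are uniformly bounded multipliers of $H^\sigma$ for $|\sigma|<\frac12$ \cite{LM72}, and $1_{(0,2)}b=1_{(0,2)}b|_{y=0}+\int_0^21_{(s,2)}\,b_y|_{y=s}\,\dd s$.
\end{proof}

Let $\rho_0\ge1$ and $\alpha_*\ge2\rho_0$. Put $\rho\coloneqq2\alpha_*$ on the low band and $\rho\coloneqq\rho_0$ on the high band. On a component with diffusivity $d$, the operator $e^{-\rho y}Le^{\rho y}$ has the symbol
\begin{equation}\label{eq:m}
m(\zeta,\alpha,\eta)=-\zeta+d(|\alpha|^2+\eta^2-\rho^2)-2\ii d\rho\eta .
\end{equation}
It never vanishes, because $|\eta|\ge\frac12$. For $f\in\cP$ define, profile by profile,
\begin{equation}\label{eq:G}
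h\coloneqq e^{\rho y}m^{-1}(e^{-\rho y}f)\ \text{ on }(-\pi,\pi),\qquad(Gf)(y)\coloneqq h(y)-h(-y)\ \text{ on }(0,2).
\end{equation}

\begin{proposition}[Linearized plant has a right inverse that gains a vertical derivative]\label{prop:G}
There is $\rho_0$, depending only on $\Pra$ and $\Ra$, such that for every $\alpha_*\ge2\rho_0$ the operator $I-G\cK$ has an inverse on $\cP$, bounded for $[\cdot]$. The operator $\cG\coloneqq(I-G\cK)^{-1}G$ maps $\cP$ to $\cP_2$, acts separately at each $(\zeta,\alpha)$, and has the following properties.
\begin{itemize}
\item[(i)] $\cL\cG f=f$. If the profiles of $W$ lie in $H^2_0(0,2)$, then $\cG\cL W=W$.
\item[(ii)] $[\cG f]\le C\sup\|f\|_\cB$, $\ [\cG f]\le C\sup\|f\|_{H_y^{-1/4}}$, and $\sup\|\tr\cG f\|\le C\sup\|f\|$.
\item[(iii)] $[\cG F_y]\le C[F]$ if the profiles of $F$ lie in $H^1_0(0,2)$.
\end{itemize}
On the high band, neither the operators nor the constants depend on $\alpha_*$.
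\end{proposition}

\begin{proof}
Write $m=-\zeta+m_1-\ii m_2$, with $m_2=2d\rho\eta$, and $\tilde f\coloneqq e^{-\rho y}f$. On the frequencies $\pm\eta>0$,
\[
(m^{-1}\tilde f)(t)=\pm\ii\int_0^\infty e^{\mp\ii sm_1}e^{-s|m_2|}\,\tilde f(t\mp\ii s)\,\dd s ,
\]
as one checks on each $e^{-\zeta t}$. The time argument stays on the imaginary axis, and $|m_2|\ge d\rho_02^l$ on the range of $P_l$. Hence
\begin{equation}\label{eq:gain}
[m^{-1}\tilde f]_{\sigma+1}\le\frac2{d\rho_0}[\tilde f]_\sigma .
\end{equation}
With $\tilde h\coloneqq m^{-1}\tilde f$ we have $e^{-\rho y}Gf=1_{(0,2)}\big(\tilde h(y)-e^{-2\rho y}\tilde h(-y)\big)$. The function $e^{-2\rho y}$ has variation at most $1$ on $(0,2)$. Lemma~\ref{lem:mult}, applied on each band, gives
\begin{equation}\label{eq:Gw}
[e^{-\rho y}Gf]\le C\rho_0^{-1}[e^{-\rho y}f]_{-1},
\end{equation}
with $C$ depending only on $D$.

The operators $e^{-\rho y}J_\pm e^{\rho y}$ are convolutions followed by restriction to $(0,2)$. Their kernels have $L^1$ norm at most $1/\bigl||\alpha|-\rho\bigr|\le2/\max(1,|\alpha|)$. This is where the two choices of $y_\alpha$ in \eqref{eq:Jm} are used. So $e^{-\rho y}\cK e^{\rho y}$ is bounded on $H_y^{\pm1/4}$ by a constant depending only on $\Pra$ and $\Ra$. By \eqref{eq:Gw}, for $\rho_0$ large, $G\cK$ has norm at most $\frac12$ for $[e^{-\rho y}\,\cdot\,]$. At a single $(\zeta,\alpha)$ this is a weighted $L^2$ norm. Thus $I-G\cK$ is invertible at each $(\zeta,\alpha)$, and its inverse on $\cP$ has weighted norm at most $2$. The weighted and unweighted norms are equivalent by Lemma~\ref{lem:mult}.

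(i) Since $Lh=f$ on $(-2,2)$ and $f=0$ for $y<0$, we have $LGf=f$ and $Gf\in\cP_2$. The identity $\cG f=G(f+\cK\cG f)$ gives $\cL\cG f=f$. If $W$ has profiles in $H^2_0$, their extensions by zero are in $H^2$. So $h=W$ for $f=LW$, that is, $GLW=W$. Then $\cG\cL W=(I-G\cK)^{-1}(W-G\cK W)=W$.

(ii) The first two bounds follow from \eqref{eq:Gw} and \eqref{eq:emb}. Bernstein's inequality and \eqref{eq:gain} bound the $L^2_x$ norm of $P_l\tilde h$ at any fixed $y$ by $C2^{-l/2}\sup\|f\|$. Summing over $l$ bounds $\tr Gf$, and $\cG f=G(f+\cK\cG f)$ bounds $\tr\cG f$.

(iii) The identity $e^{-\rho y}F_y=(\partial_y+\rho)(e^{-\rho y}F)$ holds for the extensions by zero. Hence $[e^{-\rho y}F_y]_{-1}\le C[F]$, and \eqref{eq:Gw} applies.
\end{proof}

\subsection{Linear stage}\label{sec:lin}

The target has the eigenvectors $e^{\ii\alpha\cdot x}e_r\sin j\pi y$, where $e_r$ is the $r$-th coordinate vector and $j\ge1$. Their decay rates are $\zeta_{\alpha rj}\coloneqq d_r(|\alpha|^2+j^2\pi^2)+q_r$. On the low band, we send each eigenvector to the solution of the linearized plant with the same rate and the same Cauchy data at the lower plate.

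\begin{lemma}[Matching Cauchy data gives an invertible transformation for all diffusivities and shifts]\label{lem:basis}
Let $\cM$ be the sum of a constant matrix and a Volterra operator $f\mapsto\int_0^yM(y,s)f(s)\,\dd s$ with bounded kernel. Let $c_r\in\mathbb R$, and let $E_{rj}$ solve
\begin{equation}\label{eq:col}
DE''+(d_rj^2\pi^2+c_r+\cM)E=0\ \text{ on }(0,2),\qquad E(0)=0,\quad E'(0)=j\pi e_r .
\end{equation}
Then $h_{rj}\coloneqq E_{rj}-e_r\sin j\pi y$ satisfies $\|h_{rj}\|_{L^\infty}\le C/j$ and $\|h_{rj}'\|_{L^\infty}\le C$. The map $e_r\sin j\pi y\mapsto E_{rj}|_{(0,1)}$ extends to an isomorphism of $L^2(0,1)$ that differs from the identity by a Hilbert--Schmidt operator.
\end{lemma}

On the high band $\cK$ is not causal, and we compare it with a constant matrix. Let $\cK_\infty(z,\theta)\coloneqq\ii\sgn(\alpha)(\Ra\,\theta,-z)$ in case (F) with $\Pra=1$, and $\cK_\infty\coloneqq0$ otherwise. Let $E^\infty_{rj}$ solve \eqref{eq:col} with $\cM=\cK_\infty$ and $c_r=q_r$. Either $D=I$, or $E^\infty_{rj}$ has only its $r$-th component. In both cases $(L-\cK_\infty)E^\infty_{rj}=0$ at $(\zeta_{\alpha rj},\alpha)$.

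\begin{definition}[Linear term]\label{def:Z1}
On the low band, $E_{\alpha rj}$ solves \eqref{eq:col} with $\cM=\cK-|\alpha|^2D$ and $c_r=d_r|\alpha|^2+q_r$. On the high band, $E_{\alpha rj}\coloneqq E^\infty_{rj}+\cG(\cK-\cK_\infty)E^\infty_{rj}$, the operators being taken at $(\zeta_{\alpha rj},\alpha)$. For a finite sum $w=\sum w_{\alpha rj}e^{\ii\alpha\cdot x}e_r\sin j\pi y$,
\begin{equation}\label{eq:Z1}
Z_1[w]\coloneqq\sum w_{\alpha rj}\,e^{-\zeta_{\alpha rj}t+\ii\alpha\cdot x}E_{\alpha rj}(y),\qquad Rw\coloneqq Z_1[w]\big|_{t=0,\ y<1}.
\end{equation}
\end{definition}

By construction $Z_1[w]\in\cP_2$ and $\cL Z_1[w]=0$.

\begin{proposition}[Linear term is invertible uniformly in the wavenumber]\label{prop:lin}
For $\alpha_*$ large enough, $[Z_1[w]]+\|\tr Rw\|\le C\|w\|$, and $R$ extends to an isomorphism of $L^2(\Omega)$.
\end{proposition}

We fix such an $\alpha_*$ from now on.

\subsection{Nonlinear stage and the horizontal derivative}\label{sec:nl}

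For a finite sum $w$, symmetric in the box, define
\begin{equation}\label{eq:rec}
Z_k[w]\coloneqq\cG\sum_{l=1}^{k-1}\cN\big(Z_l[w],Z_{k-l}[w]\big)\in\cP_2,\qquad k\ge2,\qquad\hat\Phi_k(w)\coloneqq Z_k[w]\big|_{t=0},\qquad k\ge1 .
\end{equation}
Each $\hat\Phi_k$ is a homogeneous polynomial of degree $k$. Since $\cG$ commutes with translations in $t$, we have $Z_k[w](t)=\hat\Phi_k(e^{tA}w)$. All the operations commute with the reflections of the box. They also commute with complex conjugation at real $t$, because $m(\zeta,\alpha,-\eta)=\overline{m(\zeta,\alpha,\eta)}$. So $\hat\Phi_k$ preserves symmetry and reality.

The right inverse gains no derivative in $x$, so \eqref{eq:rec} cannot be estimated one order at a time. The next lemma finds a cancellation between orders. For a formal series $X=\sum\epsilon^kX_k$, a norm of $X$ means the series of the norms of the $X_k$, and $\preceq$ is the inequality between coefficients. Each coefficient below is a finite sum \eqref{eq:P}, so all the norms are finite.

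\begin{lemma}[A gauge factor removes the horizontal advection]\label{lem:gauge}
Let $Z,W,W^\circ$ be formal series with coefficients in $\cP_2$, symmetric in the box, with $Z$ having no constant term. Let $f$ have coefficients in $\cP$. If $\cL W^\circ=0$ and
\begin{equation}\label{eq:W}
W=W^\circ+\cG\big(\cN(Z,W)+\cN(W,Z)+f\big),
\end{equation}
then
\begin{equation}\label{eq:West}
[W]\preceq[W^\circ]+Ce^{C|Z|_*}\big(|Z|_*[W]+\sup\|f\|_\cB\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $\ba=\ba[Z]$ and $g=g[Z]$. Applying $\cL$ to \eqref{eq:W} and using \eqref{eq:N1} gives $W=W^\circ+\cG\cL W$ and
\begin{equation}\label{eq:r}
\cL W=-\ba\cdot\nabla W+f_1,\qquad\sup\|f_1\|_\cB\preceq C|Z|_*[W]+\sup\|f\|_\cB .
\end{equation}
Let $\gamma\coloneqq\exp(-gD^{-1})-I$, a diagonal formal series with no constant term. Both $\gamma$ and $W$ vanish at $y=0$, and $\gamma$ vanishes near $y=2$. The profiles of $\gamma W$ therefore lie in $H^2_0(0,2)$, and $\gamma W=\cG\cL(\gamma W)$ by Proposition~\ref{prop:G}(i). Thus
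\begin{equation}\label{eq:Wg}
W=W^\circ-\gamma W+\cG\cL\big((I+\gamma)W\big).
\end{equation}
By the product rule,
\[
\cL\big((I+\gamma)W\big)=(I+\gamma)\cL W+(\gamma\cK-\cK\gamma)W+(L\gamma)W-2D\nabla\gamma\cdot\nabla W .
\]
Now $-2D\nabla_x\gamma=2(I+\gamma)\nabla_xg$, and $2\nabla_xg$ is the horizontal part of $\ba$ by \eqref{eq:a}. The terms in $\nabla_xW$ cancel. With $b\coloneqq(I+\gamma)a^v+2D\gamma_y$, what remains is
\begin{equation}\label{eq:gauged}
\cL\big((I+\gamma)W\big)=(I+\gamma)f_1+(\gamma\cK-\cK\gamma)W+(L\gamma+b_y)W-(bW)_y .
\end{equation}

The space $H^2(\hat\Omega)$ is an algebra contained in $L^\infty$. By the Leibniz rule, the norm $|\La^n\,\cdot\,|_*$ is therefore submultiplicative up to a constant, and so is $\|\La^{n-1}\,\cdot\,\|_{H^2}$. Proposition~\ref{prop:ext}(ii) then gives
\begin{equation}\label{eq:coef}
|\La^n\gamma|_*+\sup\|\La^nL\gamma\|+\sup\|\La^nb_y\|\preceq\Gamma\coloneqq C|Z|_*e^{C|Z|_*}.
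\end{equation}
Since $\sum_\alpha(1+|\alpha|)^{-2n}<\infty$, the inequalities of Young and Cauchy--Schwarz give, for any $F$ and $F'$,
\begin{equation}\label{eq:prod}
\sum_\alpha\|F_\alpha\|_{L^2(0,2)}\le C\|\La^nF\|,\qquad\|FF'\|_\cB\le C\|\La^nF\|\,\|F'\| .
\end{equation}
Also $\|\gamma f_1\|_\cB\le\sum_\alpha\|\gamma_\alpha\|_{L^\infty}\|f_1\|_\cB\le C\|\La^n\gamma_y\|\,\|f_1\|_\cB$. So the first three terms of \eqref{eq:gauged} are bounded in $\sup\|\cdot\|_\cB$ by $C(1+\Gamma)\sup\|f_1\|_\cB+C\Gamma[W]$, and Proposition~\ref{prop:G}(ii) applies to them.

The functions $\gamma$ and $b$ vanish at $y=2$. Lemma~\ref{lem:mult}, \eqref{eq:coef} and \eqref{eq:prod} give $[\gamma W]+[bW]\preceq C\Gamma[W]$. The profiles of $bW$ lie in $H^1_0$, so Proposition~\ref{prop:G}(iii) applies to the last term of \eqref{eq:gauged}. Inserting these bounds and \eqref{eq:r} in \eqref{eq:Wg} proves \eqref{eq:West}.
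\end{proof}

\begin{theorem}[The series converges with no loss of derivatives]\label{thm:series}
There is $C_1$ such that, for all finite sums $w,h$ (symmetric in the box) and all $k\ge1$,
\begin{equation}\label{eq:conv}
\|\hat\Phi_k(w)\|_{H^2}\le C_1^k\|w\|_\cD^k,\qquad\|\hat\Phi_k'(w)h\|\le C_1^k\|w\|_\cD^{k-1}\|h\| .
\end{equation}
For $\delta$ small, $\hat\Phi\coloneqq\sum_k\hat\Phi_k$ extends to an analytic map from $B_\delta$ to $H^2(\hat\Omega)$. For each $w\in B_\delta$, the function $\hat\Phi(e^{tA}w)$, $t\ge0$, solves the extended plant.
\end{theorem}

\begin{proof}
The series $Z\coloneqq\sum\epsilon^kZ_k[w]$ satisfies $Z=\epsilon Z_1[w]+\cG\cN(Z,Z)$, and $\cG$ commutes with $\partial_t$ and $\nabla_x$. So \eqref{eq:W} holds in two instances:
\begin{align*}
W&=Z_t,&W^\circ&=\epsilon Z_1[Aw],&f&=0;\\
W&=\Delta_xZ,&W^\circ&=\epsilon Z_1[\Delta_xw],&f&=2\textstyle\sum_i\cN(Z_{x_i},Z_{x_i}).
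\end{align*}
In both, $[W^\circ]\preceq C\epsilon\|w\|_\cD$ by Proposition~\ref{prop:lin}, and $\sup\|f\|_\cB\preceq C|Z|_*^2$ by \eqref{eq:N2}.

Next, $[Z]\preceq C\epsilon\|w\|+C|Z|_*^2$ by Proposition~\ref{prop:G}(ii) and \eqref{eq:N2}. The equation gives $DZ_{yy}=Z_t-D\Delta_xZ-\cK Z-\cN(Z,Z)$. Interpolation on $(0,2)$ at each $\alpha$ gives $\|F\|_{H^2}\le C(\|F\|+\|\Delta_xF\|+\|F_{yy}\|)$. Hence
\[
|Z|_*\preceq C\big(\epsilon\|w\|+[Z_t]+[\Delta_xZ]+|Z|_*^2\big).
\]
By Lemma~\ref{lem:gauge}, the series $S\coloneqq|Z|_*+[Z_t]+[\Delta_xZ]$, which has no constant term, satisfies
\[
S\preceq C\epsilon\|w\|_\cD+CS^2e^{CS}.
\]
The equation $\Sigma=C\epsilon+C\Sigma^2e^{C\Sigma}$ has an analytic solution $\Sigma(\epsilon)$ near $0$ with $\Sigma(0)=0$. Induction on the order gives $S\preceq\Sigma(\epsilon\|w\|_\cD)$. Taking $t=0$ proves the first bound in \eqref{eq:conv}.

The series $W\coloneqq\sum_k\epsilon^{k-1}Z_k'[w]h$ satisfies \eqref{eq:W} with $W^\circ=Z_1[h]$ and $f=0$. So $[W]\preceq C\|h\|(1-CSe^{CS})^{-1}$, which proves the second bound.

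Finite sums are dense in $\cD$. By polarization each $\hat\Phi_k$ extends continuously to $\cD$, with the same bounds, and the series converges on $B_\delta$ for small $\delta$. The semigroup $e^{tA}$ is a contraction of $\cD$. For a finite sum $w\in B_\delta$, we integrate $\cL Z_k=\sum_l\cN(Z_l,Z_{k-l})$ over real times and sum over $k$:
\[
\hat\Phi(e^{tA}w)=\hat\Phi(w)+\int_0^t\cF\big(\hat\Phi(e^{sA}w)\big)\,\dd s .
\]
Since $\cF:H^2\to L^2$ is continuous, this identity extends to all $w\in B_\delta$.
\end{proof}

\section{Closed loop in physical variables}\label{sec:phys}

Theorem~\ref{thm:series} produces controlled trajectories. It remains to show that they are exactly the small solutions of one closed loop. By Proposition~\ref{prop:lin}, $w\mapsto\tr Rw$ extends boundedly to $L^2$. So $K_1$ in step~3 of Table~\ref{tab:design} is bounded from $L^2(\Omega)$ to $L^2(\mathbb T)$. It acts separately at each wavenumber, hence has kernels $k_\alpha$ bounded in $L^2(0,1)$, and maps $\cX$ into $H^2(\mathbb T)$.

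\begin{proposition}[Linear term maps the target domain onto the closed-loop domain]\label{prop:dom}
$R$ is an isomorphism of $\cD$ onto $\cX_1\coloneqq\{Z\in\cX:\tr Z=K_1Z\}$.
\end{proposition}

\begin{proof}
By \eqref{eq:conv} and the definition of $K_1$, $R:\cD\to\cX_1$ is bounded, and it is injective by Proposition~\ref{prop:lin}. The operator $\cK'Z\coloneqq(\cK\hat\Phi_1R^{-1}Z)|_\Omega$ is bounded on $L^2$, and $(D\Delta+\cK')Rw=RAw$ for $w\in\cD$.

Given $Z\in\cX_1$ and $s>0$, put $w\coloneqq(s-A)^{-1}R^{-1}(s-D\Delta-\cK')Z$. Then $Y\coloneqq Z-Rw$ lies in $\cX_1$ and $(s-D\Delta)Y=\cK'Y$. Thus $Y$ is the Dirichlet resolvent of $\cK'Y$ plus a lifting of the trace $K_1Y$. At wavenumber $\alpha$ and component $r$ the lifting is $\sinh\mu y/\sinh\mu$, with $\mu^2=|\alpha|^2+s/d_r$, and its norm is at most $(2\mu)^{-1/2}$. So $\|Y\|\le C(s^{-1}+s^{-1/4})\|Y\|$, and $Y=0$ for $s$ large.
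\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Transformation and gains.} By Proposition~\ref{prop:dom} and the inverse function theorem, for $\delta$ small $\Pi\Phi$ is an analytic diffeomorphism of $B_\delta$ onto an open subset of $\cX_1$. Let $\cO$ be the preimage of that subset under $\Pi$. Then $T$, $K$ and $K_V$ of Table~\ref{tab:design} are analytic on $\cO$, and $T\Phi$ is the identity. Since $(\tr-K_1)R=0$, statement (iii) follows.

\emph{Statement (i).} The identity $T\Phi=I$ gives $\Phi(B_\delta)\subset\cS$. Conversely, let $Z\in\cS$ and $Y\coloneqq Z-\Phi(TZ)$. The equation $\tr Z=K(Z)$ says that $Y\in\cX_1$, and the definition of $T$ says that $\Pi Y=0$. Hence $Y=0$. By \eqref{eq:conv} and analyticity,
\[
\|\Phi(w)-\Phi(w')-R(w-w')\|_{H^s}\le C\delta\|w-w'\|_{H^s},\qquad w,w'\in B_\delta,\quad s=0,2 .
\]
As $R$ is bounded below in both norms, $\Phi$ is bi-Lipschitz for $\delta$ small.

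\emph{Existence.} Let $w(t)\coloneqq e^{tA}T(Z(0))$ and $Z(t)\coloneqq\Phi(w(t))$. By Theorem~\ref{thm:series} and Proposition~\ref{prop:ext}(i), $Z$ solves \eqref{eq:RB}. It lies in $\cS$, and the law for $K_V$ holds by step~4 of Table~\ref{tab:design}. The decay of $Z$ follows from that of $w$ and from (i).

\emph{Uniqueness.} Let $Z$ be any closed-loop solution with values in $\cO$. By (i), $Z=\Phi(w)$ with $w\coloneqq TZ$ continuous in $\cD$. We claim that
\begin{equation}\label{eq:Zt}
Z_t=\cF(\hat\Phi(w))\big|_\Omega .
\end{equation}
In case (I), $\ba[\hat\Phi(w)]$ solves the Stokes problem with the temperature $Z$ and the wall velocity \eqref{eq:fbI}. It therefore equals $\bu$, and \eqref{eq:Zt} is \eqref{eq:heat}. In case (F), the thermal component of \eqref{eq:Zt} is again \eqref{eq:heat}. The difference $Y\coloneqq z_t-\cF^z(\hat\Phi(w))$ satisfies $(\partial_y-\Lambda)Y=0$ in $\Omega$ by \eqref{eq:vort}, so $Y_\alpha=c_\alpha e^{|\alpha|y}$. Oddness gives $c_0=0$. The law for $\partial_tV_c$ says that $\tr\partial_xJ_+Y=0$, which forces $c_\alpha=0$ for $\alpha\ne0$. This proves \eqref{eq:Zt}.

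Fix $t$. By \eqref{eq:Zt} and Theorem~\ref{thm:series}, the functions $Z(t+h)$ and $\Phi(e^{hA}w(t))$ have the same value and the same right derivative in $L^2$ at $h=0$. The lower Lipschitz bound in $L^2$ gives $\|w(t+h)-e^{hA}w(t)\|=o(h)$. So the continuous function $t\mapsto e^{(t_1-t)A}w(t)$ has zero right derivative on $[0,t_1)$ and is constant. This is \eqref{eq:conj}.
\end{proof}

\section{Circulation and proof of Theorem~\ref{thm:no}}\label{sec:no}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Suppose that $\Phi$ and $A$ are as in Definition~\ref{def:lin}. Write $\Phi'(0)a=(\bu_a,\theta_a)$ and $S\coloneqq\Phi''(0)$, and extend them complex-linearly. For $w\in\operatorname{dom}A^2$, insert $\Phi(\epsilon e^{tA}w)$ in \eqref{eq:heat} at $t=0$ and compare the orders $\epsilon$ and $\epsilon^2$. After polarization, for $a,b\in\operatorname{dom}A^2$,
\begin{subequations}
\begin{gather}
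\theta_{Aa}=\Delta\theta_a+v_a,\label{eq:o1}\\
S^\theta(Aa,b)+S^\theta(a,Ab)=\Delta S^\theta(a,b)+S^v(a,b)-\bu_b\cdot\nabla\theta_a-\bu_a\cdot\nabla\theta_b .\label{eq:o2}
\end{gather}
\end{subequations}
Below, $\ip fh\coloneqq\int_\Omega fh$.

\emph{A state with circulation.} For a horizontal unit vector $e$, let
\[
\mathcal C\bu\coloneqq\sum_{\beta\cdot e=0}(e\cdot u_\beta)\,e^{\ii\beta\cdot x},
\]
the average of $e\cdot u$ along lines of direction $e$. This operator is bounded on $L^2$ and annihilates gradients. In the layer, take $e$ along the $x_1$-axis. Then $\mathcal C$ is nonzero on shear flows $u=f(y)e$. In the box with $n=2$, take $e$ orthogonal to $\beta=(2\pi/L_1,2\pi/L_2)$. Then $\mathcal C$ is nonzero on the flows $u=f(y)\nabla_x^\perp(\sin\beta_1x_1\sin\beta_2x_2)$, $v=0$.

By Definition~\ref{def:lin}(b) and density, there is $b\in\operatorname{dom}A^2$ with $U\coloneqq\mathcal C\bu_b\ne0$. Choose $\varphi\in C_c^\infty(0,1)$ with $U\varphi\ne0$, and wavenumbers $\alpha_j$ with $\alpha_j-je$ bounded. Put
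\[
f_j\coloneqq e^{\ii\alpha_j\cdot x}\varphi(y),\qquad A_j\coloneqq A+|\alpha_j|^2,\qquad\ell_j(a)\coloneqq\ip{\theta_a}{Uf_j}.
\]

\emph{Short temperature waves.} The map $a\mapsto\theta_a$ is onto, hence open. So $\|\ell_j\|\ge c>0$ for large $j$. In the box this uses that the symmetric part of $Uf_j$ has norm tending to $\frac12\|U\varphi\|$, by the Riemann--Lebesgue lemma, since both components of $e$ are nonzero.

Since $U\in H^2$ and $e\cdot\nabla_xU=0$, the functions $(\Delta+|\alpha_j|^2)(Uf_j)$ are bounded in $L^2$. By \eqref{eq:o1}, $|\ell_j(A_ja)|\le C\|a\|$. Thus $\ell_j$ has norm at most $C/M$ on the spectral subspace $|A_j|>M$. For a fixed large $M$, there are therefore unit vectors $a_j$ in the spectral subspace $|A_j|\le M$ with
\begin{equation}\label{eq:low}
|\ell_j(a_j)|\ge c/2 .
\end{equation}

\emph{The resonant term.} Test \eqref{eq:o2}, with $a=a_j$, against $f_j$:
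\begin{align*}
\ip{\theta_{a_j}}{\bu_b\cdot\nabla f_j}={}&\ip{S^\theta(A_ja_j,b)+S^\theta(a_j,Ab)-S^v(a_j,b)}{f_j}\\
&-\ip{S^\theta(a_j,b)}{e^{\ii\alpha_j\cdot x}\varphi''}+\ip{\bu_{a_j}\cdot\nabla\theta_b}{f_j}.
\end{align*}
Each value of $S$ here is $O(j^2)$ in $H^2$. It is paired with a function of the single wavenumber $\alpha_j$, so the pairing is $O(1)$. The last term is $O(1)$ as well. Dividing by $j$ gives
\begin{equation}\label{eq:res}
\ip{\theta_{a_j}}{(e\cdot u_b)f_j}\to0 .
\end{equation}

\emph{The other terms.} Let $\beta\cdot e\ne0$ and $\varphi_1\in C_c^\infty(0,1)$. Testing \eqref{eq:o1} gives
\[
\big(|\alpha_j+\beta|^2-|\alpha_j|^2\big)\ip{\theta_{a_j}}{e^{\ii(\alpha_j+\beta)\cdot x}\varphi_1}=O(1),
\]
and the first factor tends to infinity in modulus. The function $(e\cdot u_b-U)\varphi$ lies in the closed span of such $e^{\ii\beta\cdot x}\varphi_1$, and $\theta_{a_j}$ is bounded in $L^2$. Hence $\ip{\theta_{a_j}}{(e\cdot u_b-U)f_j}\to0$. With \eqref{eq:res} this gives $\ell_j(a_j)\to0$, contradicting \eqref{eq:low}.
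\end{proof}

\section{Conclusions}

The inputs with which \cite{KL26} removes the buoyancy loop can also remove advection, near the conductive state, when the flow is poloidal. Every small closed-loop solution is then the convergent series $\sum_k\hat\Phi_k(e^{tA}w)$, built from one solution of the heat equations. The sine coefficients of $T(Z)$ are nonlinear coordinates of the fluid that decay as pure exponentials, and small solutions can be superposed in those coordinates.

The two directions of advection are treated by different means. The vertical part is absorbed by the plate. The horizontal part is out of the plate's reach, and it disappears only because it is a gradient. Geometric control is therefore not necessary for exact linearization. Among the configurations considered here, what decides the matter is the circulation along the rays that miss the actuator.

The result is local, and we have not estimated how $\delta$ decreases with $\Ra$ and the shifts. Theorem~\ref{thm:no} leaves open conjugacies that are only continuous, that lose derivatives, or that have targets which are not self-adjoint. No-slip side walls are also open, since the design uses Fourier series in $x$.

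\appendix[Proofs of supporting results]

\subsection{Extended plant}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
(i) On $\Omega$ we have $\chi=1$ and $\ba=(\nabla_x\phi_y,\Lambda^2\phi)$. The thermal component of $\cK Z$ is $a^v$, which gives \eqref{eq:heat}. In case (F), $\phi_x=\psi$, and applying $\partial_y-\Lambda$ to the $z$-equation gives \eqref{eq:vort}. In case (I), $\Delta^2\phi=(\partial_y-\Lambda)^2(\partial_y+\Lambda)^2\phi=\Ra\,\theta$ and $\Delta\ba=\nabla\Delta\phi_y-(\Delta^2\phi)\mathbf e_y$. This is \eqref{eq:mom} with $p=\Delta\phi_y$. In both cases $\phi=\phi_y=0$ at $y=0$.

(ii) In case (F), $\ba=((\chi\psi)_y,-\chi\psi_x)$ and $2g_x=(\chi\psi)_y$, with $\|\psi\|_{H^{s+1}}\le C\|z\|_{H^s}$. In case (I), $\|\phi\|_{H^{s+4}}\le C\|\theta\|_{H^s}$, so $\ba\in H^{s+2}$ and $g\in H^{s+3}$.

(iii) In case (I), $\|\ba[Z]\|_{L^\infty}\le C\|Z\|$. Hence $\|\cN(Z,W)\|\le C\|Z\|\,\|\nabla W\|$, while $\cN(Z,W)+\ba[Z]\cdot\nabla W=0$. All the bounds follow.

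In case (F), the $L^2$ bound in \eqref{eq:N2} follows from $\|\ba[Z]\|_{L^\infty}\le C\|Z\|_{H^2}$. If a vector field $\mathbf F=(F^1,F^2)$ has $F^2=0$ at $y=0$ and $y=2$, then
\[
J_-\nabla\cdot\mathbf F=\partial_xJ_-F^1+F^2+\Lambda J_-F^2,\qquad\text{so}\qquad\|J_-\nabla\cdot\mathbf F\|_\cB\le C\|\mathbf F\|_\cB .
\]
Since $\ba$ is solenoidal, $\cN^z(Z,W)=-J_-\nabla\cdot\big(\ba[Z](\partial_y-\Lambda)W^z\big)$. By \eqref{eq:prod}, with the derivative $\La$ placed on either factor,
\[
\|\cN(Z,W)\|_\cB\le C\min\big(\|\La Z\|\,\|\nabla W\|,\ \|Z\|\,\|\La\nabla W\|\big).
\]
This bounds $\cN(W,Z)$ and $\cN(Z_x,W_x)$.

Finally, let $\ba=\ba[Z]$. The function $\ba\cdot\nabla W^z$ vanishes at $y=0$ and $y=2$, so it equals $J_-(\partial_y-\Lambda)\nabla\cdot(\ba W^z)$. Hence
\[
\cN^z(Z,W)+\ba\cdot\nabla W^z=J_-\nabla\cdot\big(\ba_yW^z-\Lambda(\ba W^z)+\ba\Lambda W^z\big).
\]
The field in parentheses vanishes at both ends. By \eqref{eq:prod}, and by $\bigl||\alpha|-|\beta|\bigr|\le|\alpha-\beta|$ for the commutator, its $\cB$ norm is at most
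\[
C\big(\|\La\ba_y\|+\|\La\Lambda\ba\|\big)\|W\|\le C\|Z\|_{H^2}\|W\| .
\]
The thermal component of $\cN(Z,W)+\ba\cdot\nabla W$ is zero.
\end{proof}

\subsection{Linear stage}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Let $\zeta=d_rj^2\pi^2+c_r$. The function $h=h_{rj}$ has zero Cauchy data at $0$ and satisfies
\[
Dh''+\zeta h=-\cM h-(c_r+\cM)e_r\sin j\pi y .
\]
The Cauchy problem for $D\partial_y^2+\zeta$ has the diagonal kernel $\sin(\kappa_l(y-s))/(d_l\kappa_l)$, with $\kappa_l\coloneqq\sqrt{\zeta/d_l}$. This kernel is $O(1/j)$ and its derivative is $O(1)$. Gronwall's inequality gives the bounds on $h$. The map is therefore the identity plus a Hilbert--Schmidt operator, and by the Fredholm alternative it suffices to show that its range is dense.

Suppose that $\ell\in L^2(0,1)$ and $\int_0^1\ell\cdot E_{rj}=0$ for all $r,j$. Let $\cM^\top$ be the transpose of $\cM$ on $(0,1)$. Its integral part runs over $(y,1)$. For $\zeta\in\mathbb C$, let $p(\cdot,\zeta)$ solve
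\[
Dp''+\zeta p=f\coloneqq\ell-\cM^\top p,\qquad p(1)=p'(1)=0 .
\]
By Volterra iteration, $p$ is entire in $\zeta$ and $|p|\le Ce^{C|\zeta|^{1/2}}$. Integration by parts gives
\[
0=\int_0^1\ell\cdot E_{rj}=d_rj\pi\,p_r(0,\ d_rj^2\pi^2+c_r).
\]
Hence the quotient
\[
F_r(\zeta)\coloneqq\frac{p_r(0,\zeta)}{S_r(\zeta)},\qquad S_r(\zeta)\coloneqq\frac{\sin\sqrt{(\zeta-c_r)/d_r}}{\sqrt{(\zeta-c_r)/d_r}},
\]
is entire. We use two classical facts \cite{Levin96}. An entire quotient of entire functions of order at most $\frac12$ has order at most $\frac12$. By the Phragm\'en--Lindel\"of principle, such a function vanishes identically if it tends to zero in both directions along the imaginary axis.

Let $\zeta=\ii\tau$ with $|\tau|$ large, and $\mu_l\coloneqq\sqrt{|\tau|/(2d_l)}$. Then $|S_r|\ge c|\tau|^{-1/2}e^{\mu_r}$. Consider, for a component $l$ and a number $\mu\ge0$, the estimate
\begin{equation}\label{eq:pw}
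\max_ye^{-\mu(1-y)}|p_l(y)|\le C|\tau|^{-1/2}\int_0^1e^{-\mu(1-s)}|f(s)|\,\dd s .
\end{equation}
It holds for $\mu\ge\mu_l$, because the Cauchy kernel is bounded by $C|\tau|^{-1/2}e^{\mu_l(s-y)}$ for $s>y$. If $p_l(0)=0$, it also holds for $\mu\le\mu_l$. Indeed $p_l$ is then given by the Dirichlet Green function, which is bounded by $C|\tau|^{-1/2}e^{-\mu_l|y-s|}$.

The operator $\cM^\top$ is bounded in the weighted maximum norm, uniformly in $\mu\ge0$. So whenever \eqref{eq:pw} holds for all components, the term $\cM^\top p$ can be absorbed, and
\begin{equation}\label{eq:pw2}
\max_ye^{-\mu(1-y)}|p(y)|\le C|\tau|^{-1/2}(1+\mu)^{-1/2}\|\ell\| .
\end{equation}
Number the components so that $\mu_1\ge\mu_2$. With $\mu=\mu_1$, \eqref{eq:pw2} gives $F_1(\ii\tau)\to0$, hence $p_1(0,\cdot)\equiv0$. If there is a second component, \eqref{eq:pw} now holds for both components with $\mu=\mu_2$, and in the same way $p_2(0,\cdot)\equiv0$. Then \eqref{eq:pw2} holds with $\mu=0$. So $p(y,\cdot)\equiv0$ for every $y$, and $\ell=0$.
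\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
\emph{Bounds.} Let $\tilde Z[w]$ be the sum \eqref{eq:Z1} with $E^\infty_{rj}$ in place of $E_{\alpha rj}$ on the high band. It involves only finitely many instances of Lemma~\ref{lem:basis}. Split it into the sine series $e^{tA}w$, read on $(0,2)$, and the remainder formed from the $h_{rj}$.

Let $w_l$ be the part of $w$ with $2^l\le j<2^{l+1}$. For $|\sigma|<\frac12$, the $H^\sigma$ norms of the extension by zero and of the $2$-periodic extension of a function on $(0,2)$ are equivalent \cite{LM72}. Since $e^{tA}$ is unitary for imaginary $t$,
\begin{equation}\label{eq:blocks}
\sup\|e^{tA}w_l\|_{H_y^{\pm1/4}}\le C2^{\pm l/4}\|w_l\| .
\end{equation}
Hence $\sup\|P_{l'}e^{tA}w_l\|\le C2^{-|l-l'|/4}\|w_l\|$, and $[e^{tA}w]\le C\|w\|$.

By interpolation, $\|h_{rj}\|_{H_y^{1/4}}\le Cj^{-3/4}$. This sequence is square summable, and so is $h_{rj}(1)$. The Cauchy--Schwarz inequality at each $\alpha$ and \eqref{eq:emb} give $[\tilde Z[w]]+\sup\|\tr\tilde Z[w]\|\le C\|w\|$. Proposition~\ref{prop:G}(ii) gives the same bounds for the high-band correction $\cG(\cK-\cK_\infty)\tilde Z[w]$.

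\emph{Invertibility.} On the low band, $R$ is invertible at each of the finitely many wavenumbers, by Lemma~\ref{lem:basis}. On the high band, it is the sum of an isomorphism that depends at most on $\sgn\alpha$ and of the correction at $t=0$. It suffices to show that the norm of the correction at wavenumber $\alpha$ tends to $0$ as $|\alpha|\to\infty$. These high-band quantities do not depend on $\alpha_*$, which can then be chosen last.

In case (I), the norm of $\cK$ is $O(|\alpha|^{-2})$, and the claim follows. In case (F), first let $w$ contain only indices $j>j_0$. By \eqref{eq:blocks} and the bounds on $h_{rj}$,
\[
\sup\|\tilde Z[w]\|_{H_y^{-1/4}}\le Cj_0^{-1/4}\|w\| .
\]
The operator $\cK-\cK_\infty$ is uniformly bounded on $H_y^{-1/4}$. By Proposition~\ref{prop:G}(ii), the correction is at most $Cj_0^{-1/4}\|w\|$, uniformly in $\alpha$.

It remains to show that $\cG(\cK-\cK_\infty)E^\infty_{rj}\to0$ in $L^2$ for each fixed $r$ and $j$. If $\Pra=1$, this holds because $|\alpha|J_\pm\to\pm I$ strongly, so that $\cK-\cK_\infty\to0$ strongly. If $\Pra\ne1$, then $\cK E^\infty_{rj}$ is bounded and has only the component $r'\ne r$. In that component, at $\zeta=\zeta_{\alpha rj}$, the symbol \eqref{eq:m} is
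\[
m=(d_{r'}-d_r)\alpha^2+d_{r'}\eta^2+O(1)-2\ii d_{r'}\rho_0\eta .
\]
For a small fixed $c>0$, its real part has modulus at least $c\alpha^2$ when $|\eta|\le c|\alpha|$ and $|\alpha|$ is large. Its imaginary part has modulus at least $2d_{r'}c|\alpha|$ otherwise. So $G\cK E^\infty_{rj}=O(1/|\alpha|)$. Since $(I-G\cK)^{-1}$ is uniformly bounded, the claim follows.
\end{proof}

\end{document}
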